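# Quasi-Polynomial Approximation Schemes for Multiple Product and Multistage Capacitated Lot Size Problems with Few Items or Few Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study capacitated lot size problems in which several products share one facility, or in which the items form a serial, distribution or assembly system. Demands and capacities are arbitrary integers written in binary. Production, holding and shortage costs are arbitrary monotone functions, and there are no set-up times. We compute an exactly feasible plan of cost at most $1+\varepsilon$ times the optimum. For fixed $\varepsilon$, the running time is quasi-polynomial whenever the number of items or the number of periods is at most polylogarithmic in the input size. The result follows from an approximation scheme for flows and potentials with monotone costs in networks of small treewidth. Unless P = NP, there is no fully polynomial scheme even for two products.

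**Key words:** lot size problem, multiple products, multistage systems, fixed charge networks, approximation schemes.

## 1. Introduction

We consider the following lot size problem with $N$ items and $T$ periods:

$$
\begin{aligned}
\text{Min}\quad &\sum_{j=1}^N\Big\{\sum_{t=1}^T[h_{jt}(I_{jt})+p_{jt}(X_{jt})]+f_j(X_{j1},\dots,X_{jT})\Big\}\\
\text{s.t.}\quad &I_{j,t-1}+X_{jt}-D_{jt}-I_{jt}=d_{jt}&&\text{for all }j,t\\
&0\le X_{jt}\le C_{jt},\quad \ell_{jt}\le I_{jt}\le u_{jt},\quad I_{j0}=0&&\text{for all }j,t
\end{aligned}
$$

where:

- $X_{jt}$, $I_{jt}$ and $d_{jt}$ are the production, closing inventory and external demand of item $j$ in period $t$;
- $D_{jt}$ is the amount of item $j$ consumed in making other items;
- $p_{jt}$ is the production cost, including any set-up cost;
- $h_{jt}$ is the holding or shortage cost;
- $f_j$ is the cost of running, starting and stopping the machines that make item $j$.

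We distinguish three versions.

**(MP) Multiple products.** Here $D_{jt}=0$. The items share a capacity, $\sum_jX_{jt}\le C_t$, and joint costs $g_t(\sum_jX_{jt})$ are added to the objective.

**(MD) Serial and distribution systems.** The items form a rooted forest. A unit of each non-root item is made from a unit of its parent. Thus $D_{jt}$ is the total production of the children of $j$.

**(MA) Assembly systems.** The items form a rooted forest. A unit of an item consumes a unit of each of its children. Thus $D_{jt}$ is the production of the parent of $j$, or zero for a root. In this version we take $f_j=0$.

Bitran and Matsuo [3] approximated the single product problem by rounding cumulative quantities up to multiples of a constant $K$. They closed by naming the multiple product and multistage problems as the next targets. For one product, fully polynomial approximation schemes were later found [9, 21]. To our knowledge, no approximation scheme has been published for two products with separate set-up costs, or for two stages, when the capacities are arbitrary. Our main result is the following.

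**Theorem 1.1:** Let assumptions (i)–(iii) below hold, let $0<\varepsilon\le1$, and put $w=\min(N,T)$. For each of (MP), (MD) and (MA), a deterministic algorithm either correctly reports infeasibility or returns a feasible plan of cost at most $1+\varepsilon$ times the optimum. Its number of calculations is

$$(L/\varepsilon)^{O(w^5(\log L)^3/\varepsilon)},$$

where $L$ is the size parameter in assumption (i).

The magnitudes of the demands and capacities enter this bound only through their numbers of digits. No overtime or additional shortage is used.

### Approximation Problems

A single grid of mesh $K$ cannot give this result. If the capacity is tight, it may contain no feasible plan.

We use many grids instead. Each has a mesh $K$, which is a power of two, and an origin $A$, which we call an *anchor*. A quantity $x$ is rounded up to $A+K\lceil(x-A)/K\rceil$, and only a few grid points near each anchor are retained.

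The mesh is roughly the largest amount by which $x$ can be increased cheaply. If a larger increase is expensive, a cut of the underlying network obstructs it. We show that the network then splits into a few regions, each sending nearly as much across the cut as any plan of comparable cost could. These regional limits can be tabulated in advance. Their sum supplies an anchor within a few mesh lengths of $x$.

Section 2 reviews earlier work. Section 3 relates the lot size problems to two network problems. Section 4 bounds the rounding error, Section 5 gives the algorithm, and Section 6 shows the limits on improving it. We assume the following throughout.

(i) Data and quantities are integers. The cost functions take non-negative integer values, and one evaluation counts as one calculation. The integer $L\ge2$ bounds $N$, $T$, the number $n$ of machines per item, and the number of bits of every finite datum and cost value.

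(ii) The functions $p_{jt}$ and $g_t$ are non-decreasing. The function $h_{jt}$ is non-increasing on $I\le0$ and non-decreasing on $I\ge0$.

(iii) Each $f_j$ is zero or has the multiple machine form (F4) of [3]:

$$f_j=\text{Min}\sum_{t=1}^T[s_{jt}(y_t)+r_{jt}(y_{t-1},y_t)].$$

The minimum is over $y_t\in\{0,\dots,n\}$ with $y_0=0$, such that the first $y_t$ machines have total capacity at least $X_{jt}$. Writing $\vee$ for the maximum, we require

$$r_{jt}(a\vee a',b\vee b')\le r_{jt}(a,b)+r_{jt}(a',b').\tag{1.1}$$

Condition (1.1) holds when each machine has its own start-up and shut-down costs. It also holds for any penalty on $b-a$ that is monotone on each side of zero in the sense of (ii), because $(b\vee b')-(a\vee a')$ lies between $b-a$ and $b'-a'$.

If $p_{jt}$, $g_t$ and $h_{jt}$ are piecewise concave with integer breakpoints, total unimodularity shows that allowing real quantities does not change the optimal value. Theorem 1.1 therefore also covers the usual continuous models with set-up and linear costs.

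## 2. Brief Review of the Literature

**(i) Single product.** The problem is NP-hard, but solvable in pseudopolynomial time [5, 12]. The formulations of [3] have additive errors that do not involve the set-up costs. Van Hoesel and Wagelmans [21] obtained fully polynomial schemes, and Chubanov, Kovalyov and Pesch [9] gave one for general monotone costs. These schemes rely on the inventory being a single number.

**(ii) Multiple products.** The problem with separate set-ups is NP-hard for two products [5] and strongly NP-hard in general [8]. Bitran and Matsuo [4] bounded the errors of Manne's linear programming formulations. Constant factors are known when the only set-up cost is a joint one and holding costs are linear. The factor is 2 for equal capacities [17] and 10 for unequal capacities [18].

**(iii) Multiple stages.** Van Hoesel et al. [20] gave exact algorithms for serial systems with concave costs and a stationary production capacity at the first stage.

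**(iv) Fixed charge networks.** For one source and one sink, fully polynomial schemes are known in series-parallel networks [16] and outerplanar networks [7]. The networks of two-product and two-stage problems are in general neither.

We use several familiar devices. Recursion on a balanced decomposition, with a small loss at each level, follows Arora [1] and the quasi-polynomial schemes for unsplittable flow [2, 14]. Residual networks with a step size come from capacity scaling [11]. Choosing a cut among the level sets of a distance is standard in multicut algorithms [13]. The new ingredient is the short description of a rounded quantity by anchors, in Propositions 4.1 and 4.2.

**Table 2.1: Assumptions and Guarantees**

| Source | Model | Ratio | Time |
|---|---|---|---|
| [9, 21] | one item | $1+\varepsilon$ | fully polynomial |
| [7, 16] | outerplanar or series-parallel network | $1+\varepsilon$ | fully polynomial |
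| [17, 18] | many items, joint set-up only | 2, 10 | polynomial |
| Theorem 1.1 | (MP), (MD), (MA) with $\min(N,T)$ polylogarithmic | $1+\varepsilon$ | quasi-polynomial |
| Theorem 3.1 | network of polylogarithmic treewidth | $1+\varepsilon$ | quasi-polynomial |

## 3. Relation Between the Lot Size Problems and Network Problems

Let $G=(V,E)$ be a directed graph without loops or isolated vertices. Parallel arcs are allowed.

In the *flow problem*, each vertex has an integer supply $\beta_v$ and is assigned a state $y_v$:

$$
\begin{aligned}
\text{(NF)}\qquad\text{Min}\quad&\sum_{e=(v,v')\in E}c_e(x_e,y_v,y_{v'})\\
\text{s.t.}\quad&\text{the net outflow of }x\text{ at }v\text{ is }\beta_v\quad\text{for all }v,\\
&x_e\in\{0,\dots,u_e\},\qquad y_v\in\{0,\dots,n\}.
\end{aligned}
$$

Costs are non-negative integers or $+\infty$. Each $c_e$ is non-decreasing in its first argument and satisfies

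$$c_e(x\vee x',a\vee a',b\vee b')\le c_e(x,a,b)+c_e(x',a',b').\tag{3.1}$$

When $n=0$, condition (3.1) is automatic. Then (NF) is the minimum cost flow problem with arbitrary non-decreasing costs, which includes the capacitated fixed charge problem.

In the *potential problem*, we choose an integer $\phi_v$ at each vertex:

$$\text{(NT)}\qquad\text{Min}\sum_{e=(v,v')\in E}c_e(\phi_{v'}-\phi_v)\qquad\text{s.t.}\quad\underline\phi_v\le\phi_v\le\overline\phi_v\quad\text{for all }v.$$

The bounds are non-negative integers. Each $c_e$ is non-decreasing, with non-negative integer or infinite values.

In both problems, a *solution* must have finite cost. Here $L\ge2$ bounds $|E|$, $n+1$, and the number of bits of every finite datum and cost value.

**Theorem 3.1:** Let $G$ have treewidth $w$, and let $0<\varepsilon\le1$. For (NF), one can find a solution of cost at most $1+\varepsilon$ times the optimum, or determine that no solution exists, in $(L/\varepsilon)^{O(w^4(\log L)^3/\varepsilon)}$ calculations. The same holds for (NT) with $w^5$ in place of $w^4$.

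The proof occupies Sections 4 and 5. The next proposition shows that Theorem 1.1 follows from it.

**Proposition 3.1:** Problems (MP) and (MD) reduce to (NF), and (MA) reduces to (NT). The reductions preserve the optimal value, and every network solution gives a feasible plan of no greater cost. The networks have treewidth $O(\min(N,T))$ and size parameter $O(L^2)$.

**Proof:** Replace infinite inventory bounds by sufficiently large finite ones. Create a vertex $(j,t)$ for each item and period, and a vertex $o$.

For (MP) and (MD), give $(j,t)$ the supply $-d_{jt}$, and give $o$ the supply that makes the total zero. In (MP), add a vertex $t$ for each period, an arc from $o$ to $t$ with capacity $C_t$ and cost $g_t$, and production arcs from $t$ to each $(j,t)$. In (MD), the production arc into $(j,t)$ comes from the period-$t$ vertex of the parent of $j$, or from $o$ if $j$ is a root. Production arcs have capacity $C_{jt}$ and cost $p_{jt}$.

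Inventory passes from $(j,t)$ to $(j,t+1)$, where $(j,T+1)$ means $o$. Let $I^\circ$ be the point of $[\ell_{jt},u_{jt}]$ nearest zero, and absorb it into the supplies. Represent $I_{jt}-I^\circ$ by two opposite arcs. The forward arc has capacity $u_{jt}-I^\circ$ and cost $h_{jt}(I^\circ+x)$. The backward arc has capacity $I^\circ-\ell_{jt}$ and cost $h_{jt}(I^\circ-x)-h_{jt}(I^\circ)$. Both costs are non-decreasing, so opposite flows can be cancelled at no extra cost.

If $f_j$ is present, let the state $b$ of $(j,t)$ be the number of machines on. The production arc now costs $p_{jt}(x)+s_{jt}(b)$ if the first $b$ machines can make $x$ units, and $+\infty$ otherwise. Add an arc of capacity zero from $(j,t-1)$ to $(j,t)$ with cost $r_{jt}(a,b)$. For $t=1$, this arc starts at $o$ and costs $r_{j1}(0,b)$. All costs satisfy (3.1).

For (MA), let the potential of $(j,t)$ be the cumulative production of $j$, and fix $\phi_o=0$. Up to constants, every $X_{jt}$ and $I_{jt}$ is a difference $\Delta$ of two potentials. Its cost $F(\Delta)$, set to $+\infty$ outside its bounds, is non-increasing up to a minimizer $\Delta^\circ$ and non-decreasing afterwards. The identity

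$$F(\Delta)=F(\max(\Delta,\Delta^\circ))+[F(\min(\Delta,\Delta^\circ))-F(\Delta^\circ)]$$

represents it by two opposite arcs of (NT).

Bags containing $o$ and all vertices of two consecutive periods give a tree decomposition of width $O(N)$. For width $O(T)$, use one bag per item $j$, containing $o$ and all vertices of $j$. Add the period vertices in (MP), and the vertices of the parent of $j$ in the other two cases. ∎

For $R\subseteq E$, let the *boundary* $\partial R$ consist of the vertices incident both to $R$ and to $E\setminus R$. The other vertices incident to $R$ are *interior* to $R$.

**Proposition 3.2:** In $2^{O(w)}L^{O(1)}$ calculations one can split $E$ recursively into two parts, down to single arcs, with the following properties. There are $H=O(\log L)$ levels, and every set obtained has at most $k=O(w)$ boundary vertices.

**Proof:** A tree decomposition of width $O(w)$ can be found within this bound [19]. A decomposition of width $w'$ can be converted in polynomial time to a rooted binary one of width at most $3w'+2$ and depth $O(\log|V|)$ [6].

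Assign each arc to a bag containing its ends. At each bag, first separate its own arcs from those assigned below it. Split the former by repeated halving, and split the latter between the two child subtrees. Omit trivial splits. Every resulting boundary lies in one bag. ∎

We call the sets in this decomposition *regions*, and we take $k\ge2$.

## 4. Error Bounds for Rounding

Fix a rational $0<\delta\le1$. The *cost levels* are $0,1,1+\delta,(1+\delta)^2,\dots$. For a finite cost value $c$, let $c^*$ be the smallest level at least $c$. Then $c^*\le(1+\delta)c$, and only $O(L/\delta)$ levels are needed. The *budgets* are $0,1,2,4,\dots,2^{2L}$.

### Flows

Put $\Gamma=1+\sum_eu_e$. A *plan* on a region $S$ assigns flows to its arcs and states to its vertices. It respects the capacities, has finite cost, and satisfies flow conservation at the interior vertices. For $\sigma\subseteq\partial S$, let $\operatorname{out}_S(\sigma)$ be the total net outflow from $\sigma$ along arcs of $S$. This number lies in $[-\Gamma,\Gamma]$.

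A *table* for $S$ has one entry for every $\sigma\subseteq\partial S$, every assignment of states to $\partial S$, and every budget $\gamma$. An entry is either blank or contains a plan $W$ with those boundary states and cost at most $2\gamma$. Its *value* $M$ is $\operatorname{out}_S(\sigma)$ under $W$. We require the following property.

> **(T)** If a plan with these boundary states costs at most $\gamma$, then the entry is not blank and that plan has $\operatorname{out}_S(\sigma)\le M$.

Section 5 shows how to compute tables.

A *task* on a region $R$ asks for a cheapest plan on $R$ with prescribed boundary states and one of two further conditions:

- (a) the net outflow at every vertex of $\partial R$ is prescribed;
- (b) $\operatorname{out}_R(\sigma)\ge\mu$, for a given $\sigma\subseteq\partial R$ and a given integer $\mu\in[-\Gamma,\Gamma]$.

Let $R$ have children $R_1,R_2$, and suppose that tables are available for all regions strictly inside $R$. We represent a task on $R$ by an *auxiliary network*.

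Take disjoint copies of $R_1$ and $R_2$. Their interior vertices keep their supplies, and their boundary vertices get supply zero. Each copy of a boundary vertex receives an arc, called a *link*, from a new vertex, called a *hub*. Links cost nothing and have bounds $[-\Gamma,\Gamma]$. The hubs are as follows.

- A vertex $v\in(\partial R_1\cup\partial R_2)\setminus\partial R$ has one hub, with supply $\beta_v$, serving its copies.
- In case (a), each vertex of $\partial R$ has one hub, whose supply is the prescribed outflow.
- In case (b), one hub with supply $\mu$ serves all copies of vertices of $\sigma$. Another serves $\partial R\setminus\sigma$ and has the supply that makes the total zero. An additional link, with bounds $[0,2\Gamma]$, runs from the second of these hubs to the first.

Copies of the same vertex must have the same state. Solutions of this network correspond to plans for the task, at equal cost. There are at most $2k+1$ links. We *fix* a link by setting both its bounds to the same value. In what follows, any number of links may already be fixed.

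A *breakpoint* of an arc $e$ is the largest $x\le u_e$ for which $c_e(x,a,b)$ does not exceed a given level, for given states $a,b$. Each arc has $O(L^3/\delta)$ breakpoints, which can be found by bisection.

Let $\lambda$ be a link, and put $\kappa=2+4kH/\delta$. An *anchor* for $\lambda$ is determined by three choices.

1. Partition $R$ into at most $\kappa$ regions strictly inside $R$, called *pieces*.
2. Choose a set $U'$ consisting of hubs and boundary vertices of pieces.
3. For each piece $S$, choose a number $a_S$ that is a value in its table. If $S$ is a single arc, $a_S$ may also be zero or a breakpoint.

The anchor is

$$A=\sum_Sa_S+\sum_{\text{links leaving }U'}(\text{upper bound})-\sum_{\text{links entering }U'}(\text{lower bound})-(\text{supply of }U'),\tag{4.1}$$

where $\lambda$ is omitted from both link sums.

Put $\Lambda=L+2k+1$. The *candidates* for $\lambda$ are its upper bound and those numbers within its bounds that have the form

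$$A+iK,\qquad A\text{ an anchor},\quad K\le2\Gamma\text{ a power of two},\quad i\text{ an integer with }|i|\le2\Lambda.$$

Each piece involves $(L/\delta)^{O(k)}$ choices. Hence there are $(L/\delta)^{O(k^2H/\delta)}$ candidates, and they can be listed in time of that order.

**Proposition 4.1:** Let the auxiliary network have a solution $(x,y)$ of cost $Z$. Then it has a solution of cost at most $(1+2\delta)Z$, with the same states on $\partial R_1\cup\partial R_2$, in which the flow on $\lambda$ is a candidate.

**Proof:** In this proof, all regions are strictly inside $R$ and are identified with their copies.

The restriction of $(x,y)$ to a region $S$ is a plan. Let $Z_S$ be its cost. Since regions on one level are disjoint,

$$\sum_SZ_S\le HZ.\tag{4.2}$$

For $\sigma\subseteq\partial S$, consult the table with the boundary states given by $y$ and the smallest budget that is at least $Z_S$. This gives a plan $W(S,\sigma)$ and a value $M(S,\sigma)$ with

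$$\text{cost of }W(S,\sigma)\le4Z_S,\qquad M(S,\sigma)\ge\operatorname{out}_S(\sigma).\tag{4.3}$$

Here and below, outflows refer to $x$.

For an arc $e=(v,v')$ of $R$, let $\bar x_e$ be its breakpoint for the states $y_v,y_{v'}$ and the level $c_e(x_e,y_v,y_{v'})^*$. Then $\bar x\ge x$. The pair $(\bar x,y)$ need not conserve flow, but its cost is at most $(1+\delta)Z$.

*Step 1: A residual graph.* For an integer $\eta\ge1$, define a directed graph $G_\eta$ on the vertices of the auxiliary network. It has the following arcs.

- An arc $e$ of $R$ appears forwards if $x_e+\eta\le\bar x_e$, and backwards if $x_e\ge\eta$. Both copies have length zero.
- A link other than $\lambda$ appears, with length zero, in each direction in which its flow can be changed by $\eta$ within its bounds.
- For a region $S$ and $v,v'\in\partial S$, there is a *shortcut* from $v$ to $v'$ of length $4Z_S$ if the following holds for some $W=W(S,\sigma)$. There is a path in $S$ from $v$ to $v'$ whose forward arcs satisfy $x_e+\eta\le x^W_e$ and whose backward arcs satisfy $x_e\ge\eta$.

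Let $\lambda$ run from $v_1$ to $v_0$. Call $\eta$ *cheap* if $x_\lambda+\eta$ does not exceed the upper bound of $\lambda$, and $G_\eta$ has a path of length at most $\delta Z$ from $v_0$ to $v_1$.

*Step 2: Cheap increases.* Suppose that $\eta$ is cheap. We show that $x_\lambda$ can be increased by any integer $\xi\in[0,\eta]$ within the asserted cost bound.

Take such a path and start from $(\bar x,y)$. For each shortcut on the path, replace the current flows and states on its region $S$ by their componentwise maximum with its plan $W$. The current states are at least $y$, and $W$ agrees with $y$ on $\partial S$. Hence no state on $\partial S$ changes, and no arc outside $S$ is affected. By (3.1) and (4.3), the cost rises by at most $4Z_S$.

The resulting pair $(\hat x,\hat y)$ therefore costs at most $(1+2\delta)Z$. It has the original states on $\partial R_1\cup\partial R_2$, since these vertices are interior to none of the regions used.

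Expand the shortcuts into their defining paths, and extract a simple path from $v_0$ to $v_1$ from the resulting walk. Send $\xi$ units along this path and back through $\lambda$. The new flow satisfies conservation and the link bounds, and lies between $0$ and $\hat x$ on $R$. With the states $\hat y$, its cost is at most $(1+2\delta)Z$ by monotonicity.

Now let $\eta$ be the smallest positive integer that is not cheap. We have shown that every integer in

$$[x_\lambda,\ x_\lambda+\eta-1]\tag{4.4}$$

is attainable within the asserted bound. If $x_\lambda+\eta$ exceeds the upper bound of $\lambda$, that bound lies in (4.4), and we are done.

Otherwise, write $\operatorname{dist}$ for distance from $v_0$ in $G_\eta$. Then $\operatorname{dist}(v_1)>\delta Z$.

*Step 3: Choosing a cut.* Call a region $S$ *critical* for a radius $\rho$ if

$$\operatorname{dist}(v)\le\rho<\operatorname{dist}(v)+4Z_S\qquad\text{for some }v\in\partial S.$$

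The radii for which $S$ is critical have measure at most $4kZ_S$. If $Z>0$, averaging with (4.2) gives a radius $\rho\in[0,\delta Z]$ with at most $4kH/\delta$ critical regions. If $Z=0$, take $\rho=0$, for which no region is critical.

Let $U=\{v:\operatorname{dist}(v)\le\rho\}$. The link $\lambda$ enters $U$, and no arc of length zero in $G_\eta$ leaves $U$.

Starting from $R_1,R_2$, repeatedly replace a critical region having more than one arc by its two children. This leaves at most $\kappa$ pieces. Each is non-critical or is a single arc. Put $\sigma_S=U\cap\partial S$.

*Step 4: The flow across the cut is nearly known.* We claim that each piece has an admissible number $a_S$ with

$$|a_S-\operatorname{out}_S(\sigma_S)|\le|S|(\eta-1).\tag{4.5}$$

First let $S$ be non-critical. Take $a_S=M(S,\sigma_S)$ and $W=W(S,\sigma_S)$. By (4.3), $a_S\ge\operatorname{out}_S(\sigma_S)$.

The vector $x^W-x$ becomes a circulation when all vertices of $\partial S$ are identified. It therefore decomposes into at most $|S|$ cycles and paths between boundary vertices. These carry positive integer amounts, and they agree in sign with $x^W-x$ on every arc.

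If (4.5) fails, one of these paths carries at least $\eta$ units from some $v\in\sigma_S$ to some $v'\in\partial S\setminus\sigma_S$. That path defines a shortcut. Hence

$$\operatorname{dist}(v)\le\rho<\operatorname{dist}(v')\le\operatorname{dist}(v)+4Z_S,$$

so $S$ is critical, a contradiction.

Next let $S=\{e\}$. If an end of $e$ is interior, conservation determines $x_e$, and the table value is exact. Otherwise there are three cases.

- If $e$ leaves $U$, then $\bar x_e-\eta<x_e\le\bar x_e$. Take $a_S=\bar x_e$.
- If $e$ enters $U$, then $0\le x_e<\eta$. Take $a_S=0$.
- If $e$ does neither, the outflow is zero. Take $a_S=0$.

This proves (4.5). In the same way, a link leaving $U$ has flow within $\eta-1$ of its upper bound. A link other than $\lambda$ entering $U$ has flow within $\eta-1$ of its lower bound.

*Step 5: Rounding.* Let $U'$ consist of the hubs and boundary vertices of pieces that lie in $U$. Every end of a link is a hub or a boundary vertex of a piece. Moreover, a boundary vertex of one piece is a boundary vertex of every piece that it meets. Summing the conservation equations over $U'$ therefore gives

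$$x_\lambda=\sum_S\operatorname{out}_S(\sigma_S)+\sum_{\lambda'\text{ leaving }U'}x_{\lambda'}-\sum_{\lambda'\ne\lambda\text{ entering }U'}x_{\lambda'}-(\text{supply of }U'),$$

where $\lambda'$ ranges over links. By Step 4, the corresponding anchor (4.1) satisfies $|x_\lambda-A|\le\Lambda(\eta-1)$.

Let $K$ be the largest power of two not exceeding $\eta$, and put $i=\lceil(x_\lambda-A)/K\rceil$. Then $K\le\eta\le2\Gamma$. Since $\eta<2K$, we also have $|i|\le2\Lambda$. Thus $A+iK$ lies in (4.4) and is a candidate. ∎

### Potentials

For (NT), paths and cuts exchange roles. Put $\Gamma=1+\max_v\overline\phi_v$. A plan on $S$ is an assignment of potentials to its vertices that respects the original bounds and has finite cost.

A table for $S$ now has an entry for each ordered pair of distinct $v,v'\in\partial S$ and each budget $\gamma$. Entries and property (T) are as before, with $\phi_{v'}-\phi_v$ in place of $\operatorname{out}_S(\sigma)$ and without states.

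A task on $R$ either (a) prescribes the potentials on $\partial R$, or (b) requires $\phi_{v'}-\phi_v\ge\mu$ for one pair $v,v'\in\partial R$. We represent condition (b) by one extra arc from $v'$ to $v$, whose cost is $0$ or $+\infty$. We fix a potential by making its two bounds equal. Some potentials on $\partial R_1\cup\partial R_2$ may already be fixed.

A breakpoint of an arc is the largest argument in $[-\Gamma,2\Gamma]$ whose cost does not exceed a given level. Put

$$\kappa'=2+H+4k^2H/\delta,\qquad\Lambda'=2kL+2.$$

An anchor is the current upper bound of some vertex, plus a sum of at most $k\kappa'+1$ terms. Each term is a breakpoint or a value in the table of a region strictly inside $R$.

The candidates for a vertex are its upper bound and the numbers $A+iK$ within its bounds. Here $A$ is an anchor, $K\le\Gamma$ is a power of two, and $|i|\le2\Lambda'$. They can be listed in $(L/\delta)^{O(k^3H/\delta)}$ calculations.

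**Proposition 4.2:** Let a task on $R$ have a solution $\phi$ of cost $Z$ within the current bounds, and let $v_0\in\partial R_1\cup\partial R_2$. Then it has such a solution of cost at most $(1+2\delta)Z$ in which the potential of $v_0$ is a candidate.

**Proof:** For $e=(v,v')$, write $\Delta_e=\phi_{v'}-\phi_v$. For an integer $\eta\ge1$, give $e$ the weight

$$\omega_e=\max\{0,\ c_e(\Delta_e+\eta)-c_e(\Delta_e)^*\}.$$

Call a vertex $v$ *blocked* if $\phi_v+\eta$ exceeds its upper bound. Call $\eta$ cheap if some set $U$ contains $v_0$, contains no blocked vertex, and has entering arcs of total weight at most $\delta Z$. In that case, adding any integer $\xi\in[0,\eta]$ to the potentials on $U$ gives a solution of cost at most $(1+2\delta)Z$.

Let $\eta$ be the smallest positive integer that is not cheap. Every integer in $[\phi_{v_0},\phi_{v_0}+\eta-1]$ is then attainable. If $v_0$ is blocked, this interval contains its upper bound, and we are done.

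Otherwise, the max-flow min-cut theorem gives a flow of finite value greater than $\delta Z$ from the blocked vertices to $v_0$, with capacities $\omega_e$. Decompose it into simple directed paths, discarding cycles.

For a region $S$ strictly inside $R$ and distinct $v,v'\in\partial S$, choose a table entry as in (4.3). Its plan $\phi^W$ costs at most $4Z_S$, and its value $M$ is at least $\phi_{v'}-\phi_v$. Call $(S,v,v')$ *loose* if

$$M-(\phi_{v'}-\phi_v)>2|S|(\eta-1).$$

The region $S$ has at most $2|S|$ vertices. So, for a loose triple, the sorted values of $\phi^W-\phi$ have a gap of at least $\eta$ between the value at $v$ and the value at $v'$.

An arc of $S$ that crosses this gap upwards has potential difference at least $\Delta_e+\eta$ under $\phi^W$. Its weight is therefore at most its cost under $\phi^W$. Such arcs have total weight at most $4Z_S$, and every directed path from $v$ to $v'$ in $S$ uses one. Hence the flow paths containing a subpath from $v$ to $v'$ in $S$ carry at most $4Z_S$ units.

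By (4.2), some flow path contains such subpaths for at most $4k^2H/\delta$ loose triples. Mark the regions of these triples, and the regions containing the first arc of the path. Starting from $R_1,R_2$, split marked regions until every piece is unmarked or is a single arc. There are at most $\kappa'$ pieces.

Divide the path into maximal segments within pieces, treating the extra arc, if used, as a segment of its own. The segments in a piece $S$ end at distinct vertices of $\partial S$. Thus there are at most $k$ per piece, and at most $k\kappa'+1$ in all.

A segment in an unmarked piece $S$ has both ends in $\partial S$, and its triple is not loose. Its potential difference is therefore within $2|S|(\eta-1)$ of a table value. Every other segment is a single arc with $\omega_e>0$, so $\Delta_e$ is within $\eta-1$ of a breakpoint. Finally, the first vertex is blocked, so its potential is within $\eta-1$ of its upper bound.

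Adding along the path gives an anchor $A$ with $|\phi_{v_0}-A|\le\Lambda'(\eta-1)$. Rounding as in Step 5 above completes the proof. ∎

## 5. Algorithms to Solve (NF) and (NT)

We may assume that $1/\varepsilon$ is an integer. Set

$$\delta=\frac{\varepsilon}{4(2k+1)H}.$$

The *coupling variables* of a task are the link flows for (NF), and the potentials on $\partial R_1\cup\partial R_2$ for (NT). There are at most $2k+1$ of them. The following procedure treats a task on $R$. It uses only the tables of regions strictly inside $R$.

**Step 0.** If $R$ is a single arc, solve the task exactly and stop. The admissible flows, or potential differences, form an interval. Take its smallest point, and for (NF) enumerate any unprescribed states.

**Step 1.** For (NF), enumerate the unprescribed states on $\partial R_1\cup\partial R_2$.

**Step 2.** Take the coupling variables in any fixed order. List the candidates of the next variable, given those already fixed, and branch on fixing it at each candidate.

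**Step 3.** When all are fixed, discard the branch if it violates conservation at a hub or the condition of the task. Otherwise the problem separates into tasks of type (a) on $R_1$ and $R_2$. Treat these recursively and combine their plans.

**Step 4.** Return the cheapest plan found, or report that there is none.

**Proposition 5.1:** Suppose that the tables strictly inside $R$ satisfy (T). The procedure returns only plans that are feasible for the task. If the task is feasible, it returns a plan of cost at most $1+\varepsilon$ times the optimum.

**Proof:** Feasibility of a returned plan follows from Steps 0 and 3.

Start from an optimal plan, and follow the branch of Step 1 that has its states. Apply Proposition 4.1 or 4.2 once for each coupling variable. Each application preserves the values fixed earlier, since these are now bounds. Some branch therefore reaches Step 3 with two feasible tasks whose optimal values sum to at most $(1+2\delta)^{2k+1}$ times the optimum.

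By induction on the height of $R$, the overall ratio is at most

$$(1+2\delta)^{(2k+1)H}\le e^{\varepsilon/2}\le1+\varepsilon.\qquad∎$$

**Proposition 5.2:** Given the tables strictly inside $R$, each entry of a table for $R$ can be computed with $O(L)$ calls of the procedure.

**Proof:** Fix an entry with budget $\gamma$. Say that $\mu$ *succeeds* if the procedure, applied to the corresponding task of type (b), returns a plan of cost at most $2\gamma$. Since $\varepsilon\le1$, Proposition 5.1 shows that $\mu$ succeeds whenever a plan of cost at most $\gamma$ has value at least $\mu$.

If $-\Gamma$ fails, no plan of cost at most $\gamma$ exists, and we leave the entry blank. Otherwise, regard $\Gamma+1$ as a failure. Bisect, keeping a successful lower end and a failing upper end. This finds a successful $\mu$ for which $\mu+1$ fails, even if success is not monotone in $\mu$.

Store the plan returned for $\mu$. It costs at most $2\gamma$ and has value at least $\mu$. Every plan of cost at most $\gamma$ has value at most $\mu$, so (T) holds. ∎

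**Proof of Theorem 3.1:** Construct the regions by Proposition 3.2, and compute their tables from the single arcs upwards. Since $\partial E$ is empty, the original problem is a task of type (a) on $E$. Proposition 5.1 gives the error bound.

For (NF), one call has at most

$$L^{2k}\Big[(L/\delta)^{O(k^2H/\delta)}\Big]^{2k+1}$$

branches, and the recursion has at most $H$ levels. A complete call thus takes $(L/\delta)^{O(k^3H^2/\delta)}$ calculations. All the tables together require $L^{O(k)}$ complete calls.

Substituting $k=O(w)$, $H=O(\log L)$ and the value of $\delta$ gives the stated bound. For (NT), the count of candidates contributes one more factor $k$ to the exponent. ∎

Theorem 1.1 now follows from Proposition 3.1.

## 6. Limits on the Order of Calculations

The reductions in this section are of a standard kind. They show that both $1/\varepsilon$ and $\min(N,T)$ belong in the exponent. We write ETH for the exponential time hypothesis. It implies that 3-SAT with $r$ clauses cannot be solved in time $2^{o(r)}$ [15].

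**Proposition 6.1:** Unless P = NP, (MP) has no fully polynomial approximation scheme, even with two products, unit set-up costs and no other costs. Under ETH, this case has no scheme with running time $2^{\varepsilon^{-\alpha}(\log L)^{O(1)}}$ for any constant $\alpha<1$.

**Proof:** Take positive integers $a_1,\dots,a_r$ with sum $2B$. Let $T=r$ and $C_{1t}=C_{2t}=C_t=a_t$. Each product has demand $B$ in period $T$, and shortages are forbidden.

All capacity must be used. The optimum is therefore $r$ if the integers can be divided into two sets of equal sum, and at least $r+1$ otherwise. A scheme with $\varepsilon=1/(r+1)$ distinguishes these cases.

The standard reduction from 3-SAT to this partition problem produces linearly many integers, each with linearly many bits. This gives the second assertion. ∎

**Proposition 6.2:** When $N$ and $T$ are both unrestricted, approximating (MP) within any constant factor is NP-hard. Under ETH, there is an $\alpha>0$ such that no algorithm with ratio 2 has running time $2^{\min(N,T)^\alpha(\log L)^{O(1)}}$.

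**Proof:** Take a set cover instance with sets $S_1,\dots,S_r$, and let $T=r+1$. Create a product with demand 1 for each element, and a product with demand $|S_i|$ for each set $S_i$. All demands fall in period $T$. Holding is free, and shortages are forbidden.

Period $i\le r$ has capacity $|S_i|$. It can make only the product of $S_i$ and the products of its elements, at no cost. Period $T$ has ample capacity. It can make only the set products, at a set-up cost of 1 each.

If an element is made in period $i$, the product of $S_i$ must be set up in period $T$. Conversely, every cover gives a plan of this form. Hence the optimal cost is the size of a minimum cover, which is NP-hard to approximate within any constant factor [10]. The reduction from 3-SAT has polynomial size, which gives the second assertion. ∎

## 7. Conclusions

Rounding to a grid extends from one product to multiple product and multistage systems, provided that the mesh and the origin may differ from one quantity to another. The resulting plans are exactly feasible and have arbitrarily small relative error for all monotone costs. The number of calculations is quasi-polynomial when either the number of items or the number of periods is polylogarithmic. The algorithm classifies these problems and is not intended for direct computation.

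Our results do not cover set-up times, capacities shared between stages, or product structures that mix assembly with distribution. We also leave open whether a polynomial time scheme exists for a fixed number of items. Proposition 6.1 excludes only a fully polynomial one.
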